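# ON ESTIMATION OF MINIMAL RISKS FOR PERSISTENTLY DRIFTING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-stage stochastic optimization problem in which the distributions of independent observations keep moving, by at most $\delta$ per step, and each distribution is observed once. Even for finitely many decisions, the empirical mean method on the best window can have an asymptotic error of order $\delta^{1/3}$. We show that the average of the minimal risks can be estimated much more accurately, and so can the current minimal risk when it varies slowly. For every finite-dimensional class of losses, the least asymptotic error for the average is equivalent to the second modulus of smoothness of the optimal value. In particular, it is at most of order $\delta$. For losses of smoothness $s$ on $[0,1]^m$, its worst-case order is $\delta^{s/(s+m)}$. The estimators do not use $\delta$. If the steps are bounded only in $p$th mean, $p<\infty$, the exponent $1/3$ cannot be improved.

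2020 *Mathematics Subject Classification*: Primary 90C15; Secondary 62G05, 41A25.

*Key words and phrases*: stochastic optimization, minimal risk, drifting distributions, probability metrics, polar forms, asymptotic error.

## 1. Motivation

Let $\xi_1,\xi_2,\ldots$ be independent random vectors in a closed set $S\subset\mathbb R^m$, with unknown distributions $\mu_1,\mu_2,\ldots$. Given a uniformly bounded class $\mathcal F=\{f(\alpha,\cdot):\alpha\in\mathcal A\}$ of Borel functions on $S$, put

$$R(\mu):=\inf_{f\in\mathcal F}\int f\,d\mu,\qquad \rho_{\mathcal F}(\mu,\nu):=\sup_{f\in\mathcal F}\Big|\int f\,d\mu-\int f\,d\nu\Big|.$$

We wish to estimate the minimal risks and their averages,

$$R_t^*:=R(\mu_t),\qquad \overline R_t:=\frac1t\sum_{k=1}^tR_k^*. \tag{1.1}$$

The second quantity is the mean loss of a decision maker who knows every $\mu_k$. It is the usual benchmark in non-stationary optimization (see [2]).

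Gordienko, Ruiz de Chávez and Zaitseva [4] call $\{\mu_t\}$ *slowly varying* if

$$\frac1t\sum_{k=1}^t\rho_{\mathcal F}(\mu_k,\mu_t)\to0. \tag{1.2}$$

Under (1.2), tightness and equicontinuity, they prove that the minimal empirical risk is a consistent estimate of $R_t^*$. Condition (1.2) restricts the risks of all decisions, although only one number is estimated. Its counterpart for that number is

$$\frac1t\sum_{k=1}^t|R_k^*-R_t^*|\to0. \tag{1.3}$$

This allows the best decision to keep changing, as long as the difficulty of the problem changes slowly.

Our question is: *How accurately can $R_t^*$ be estimated if only (1.3) holds, and the distributions move forever by at most $\delta$ per step?* Since (1.3) implies $\overline R_t-R_t^*\to0$, we study more generally the estimation of $\overline R_t$ without assuming (1.3).

The standard approach to such drift is to use the last $w$ observations:

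$$L_{t,w}:=\inf_{f\in\mathcal F}\frac1w\sum_{k=t-w+1}^tf(\xi_k). \tag{1.4}$$

Balancing a sampling error $w^{-1/2}$ against a drift error $w\delta$ gives $\delta^{1/3}$ (see [1, 12, 13, 15]). This order is optimal for learning a good decision [1, 12]. It is also optimal for estimating a discrete $\mu_t$, even on average over time [14].

Functionals can sometimes be estimated better. For the variance, successive differences have a bias quadratic in the drift of the mean (see, e.g., [20]). For the $L_1$ norm of a Gaussian signal, polynomial approximation gains logarithmic factors [5, 9]; for a Lipschitz signal that setting corresponds to a horizon of order $1/\delta$. Closest to our problem are [11, 19], where the distribution of the biases of many coins is recovered with the optimal error $1/w$ from $w$ tosses of each coin. These results need repeated observations of the same distribution. Even if $w$ consecutive observations could be treated as repetitions, at the price $w\delta$, the outcome would be $\delta^{1/2}$.

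In Section 2 we find the least asymptotic error for $\overline R_t$, up to a constant, for each finite-dimensional class. It is at most of order $\delta$. In Section 3 we find its worst-case order for Hölder classes, including the bounded Lipschitz classes and the Dudley metric considered in [4].

The estimators are built from Taylor polynomials whose factors are estimated from independent observations, a known device (see [8] and its references). The new step is to iterate this device in the *centre of the expansion*, using older and older observations. An older observation then acts only on a function that is already almost constant near the true mean, so its larger drift does little harm.

## 2. Asymptotic error for finite-dimensional classes

An *estimator* is a sequence of Borel functions $T_t=T_t(\xi_1,\ldots,\xi_t)$, $t\ge1$.

**Definition 1.** The *speed* of $\{\mu_t\}$ with respect to a semimetric $\rho$ is

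$$v:=\limsup_{t\to\infty}\rho(\mu_t,\mu_{t+1}). \tag{2.1}$$

By the triangle inequality, a sequence satisfying (1.2) has speed zero in $\rho_{\mathcal F}$.

**Assumption 1.** The linear span of $\mathcal F$ is finite-dimensional.

This holds if $\mathcal A$ or $S$ is finite, and for bounded polynomial losses of bounded degree, as in least squares. No continuity of the losses is required.

The second modulus of smoothness of the concave functional $R$ is

$$\omega(\delta):=\sup\Big\{R\Big(\frac{\mu+\nu}2\Big)-\frac{R(\mu)+R(\nu)}2:\ \rho_{\mathcal F}(\mu,\nu)\le\delta\Big\}. \tag{2.2}$$

Since $R$ is 1-Lipschitz in $\rho_{\mathcal F}$, we have $0\le\omega(\delta)\le\delta/2$.

**Theorem 1.** *Under Assumption 1, with speed measured in $\rho_{\mathcal F}$, the following hold.*

(a) *There are a bounded estimator $\{T_t\}$ and a constant $C=C(\mathcal F)$ such that for every sequence $\{\mu_t\}$, whatever its speed $v$,*

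$$\limsup_{t\to\infty}|T_t-\overline R_t|\le C\omega(v)\quad\text{a.s.} \tag{2.3}$$

(b) *For every $\delta>0$ and every estimator there is a sequence of speed at most $\delta$ for which*

$$\limsup_{t\to\infty}E|T_t-\overline R_t|\ge\omega(\delta)/3. \tag{2.4}$$

**Corollary 1.** *Under Assumption 1 and (1.3), the same estimator satisfies*

$$\limsup_{t\to\infty}|T_t-R_t^*|\le C\omega(v)\le Cv/2\quad\text{a.s.}$$

**Remark 1.** (a) By Fatou's lemma the upper bounds also hold for the expected errors. Thus (2.3) and (2.4) match.

(b) For finite $\mathcal A$ the functional $R$ is piecewise affine, and $\omega(\delta)\asymp\delta$ as $\delta\to0$ unless one decision is optimal for all distributions. For $f(\alpha,x)=(x-\alpha)^2$ and $S=\mathcal A=[0,1]$ we have $\omega(\delta)\asymp\delta^2$.

(c) These results concern the limit $t\to\infty$. The estimator averages polynomials whose degree can be of order $1/\delta$, and we make no claim that it performs well at moderate horizons.

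We do not claim that Corollary 1 is sharp for every class. It is sharp in the following example, where no choice of window in (1.4) comes close to it.

**Example 1.** Let $S=\mathcal A=\{-1,1\}^2$, $f(\alpha,x)=\langle\alpha,x\rangle$ and $0<\delta\le1$. If $\mu,\mu'$ have means $y,y'$, then $R(\mu)=-|y|_1$ and $\rho_{\mathcal F}(\mu,\mu')=|y-y'|_1$. For $|y|_1\le1$ the distribution

$$\nu_y(\{x\}):=(1+\langle x,y\rangle)/4$$

has mean $y$.

Fix $w$. If $\mu_t\equiv\nu_0$, Khinchin's inequality gives $R_t^*-EL_{t,w}\ge w^{-1/2}$.

Now let $\mu_t=\nu_{y_t}$, where $y_t$ runs uniformly around the square $|y|_1=r$, with $r:=\min\{1,w\delta/8\}$, making one turn in $w$ steps. The speed is at most $\delta$, and $R_t^*\equiv-r$. The average of $w$ consecutive means has norm at most $2r/w$, so $EL_{t,w}-R_t^*\ge r-4w^{-1/2}$.

One of the two biases is therefore at least $\max\{w^{-1/2},r/5\}\ge c\delta^{1/3}$. Its sign does not change with $t$, so averaging the values $L_{t,w}$ does not remove it.

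Corollary 1 gives an error of order $\delta$. The proof of Theorem 1(b), applied to the two distributions $\nu_{(\pm\delta/2,0)}$, shows that an error $\delta/4$ is unavoidable even when $R_t^*$ is constant.

The upper limit in (2.1) cannot be replaced by an average, as in the variation budget of [2], or by a mean of any finite order.

**Proposition 1.** *In the setting of Example 1, let $1\le p<\infty$. There is $c_p>0$ such that, for all sufficiently small $\delta$ and every estimator, some sequence $\{\mu_t\}$ satisfies*

$$\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\rho_{\mathcal F}(\mu_k,\mu_{k+1})^p\le\delta^p,\qquad \limsup_{t\to\infty}E|T_t-\overline R_t|\ge\frac{c_p\,\delta^{1/3}}{\log^{2/3}(1/\delta)}.$$

## 3. Asymptotic error for Hölder classes

In this section $S=[0,1]^m$ and $s>0$. For a function $f$ on $\mathbb R^m$, let $\|f\|_s$ be the least number that bounds all its partial derivatives of order less than $s$ (including $f$ itself), and also the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$.

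Let $\mathcal H_s$ consist of the restrictions to $S$ of the functions with $\|f\|_s\le1$, and put $\zeta_s:=\rho_{\mathcal H_s}$. Up to a factor of 2, $\zeta_1$ is the Dudley metric.

**Assumption 2.** $\mathcal F\subset\mathcal H_s$.

**Theorem 2.** *Let speed be measured in $\zeta_s$. There are constants $c,C>0$, depending only on $s$ and $m$, with the following properties.*

(a) *Under Assumption 2 there is a bounded estimator such that for every sequence $\{\mu_t\}$, whatever its speed $v$,*

$$\limsup_{t\to\infty}|T_t-\overline R_t|\le Cv^{s/(s+m)}\quad\text{a.s.} \tag{3.1}$$

*Under (1.3), $\overline R_t$ can be replaced by $R_t^*$.*

(b) *For each $\delta\in(0,1]$ there is a finite class $\mathcal F\subset\mathcal H_s$ such that every estimator satisfies*

$$\limsup_{t\to\infty}E|T_t-R_t^*|\ge c\,\delta^{s/(s+m)} \tag{3.2}$$

*for some sequence of speed at most $\delta$ along which $R_t^*$ is constant.*

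**Remark 2.** For $s\ne m/2$, the usual entropy bound for the sampling error over $\mathcal H_s$ is $Cw^{-\min\{1/2,s/m\}}$ (see, e.g., [7]). With the best window, (1.4) therefore has error $O(\delta^{s/(s+m)})$ for $s<m/2$, and $O(\delta^{1/3})$ for $s>m/2$. The latter order is attained, since a multiple of the class in Example 1 can be realized on four points of $S$.

Hence, in the worst case over $\mathcal F$, the empirical mean method on a window has the optimal order for $s<m/2$, even if $R_t^*$ is known to be constant. For $s>m/2$ it does not. For instance, for Lipschitz losses on an interval it gives $\delta^{1/3}$, whereas the optimal order is $\delta^{1/2}$.

## 4. Proofs

The positive constants $c,C$ may change from line to line. They never depend on $t$, $\delta$ or $\{\mu_t\}$.

### 4.1. The proof of Theorem 1

We begin with four lemmas, stated so that they also serve for the other results. The first is the main step.

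**Lemma 1.** *Let $\mathbb C^d$ carry any complex norm, let $F:\mathbb C^d\to\mathbb C$ be entire, and let $D,\delta>0$. There are an integer $n\le D/\delta$ and a function $U(y_0,\ldots,y_n)$, affine in each $y_j\in\mathbb C^d$, with the following property. Suppose that $\|y_0\|\le D$, that $\|y_j-y_0\|\le j\delta$ for all $j$, and that for some affine function $A$ and some $M>0$,*

$$|(F-A)(y_0+z)|\le M\exp\big(\|z\|/(10^5\delta)\big),\qquad z\in\mathbb C^d. \tag{4.1}$$

*Then $|U(y_0,\ldots,y_n)-F(y_0)|\le17M$.*

*Proof.* For an entire function $H$ and points $\mathbf x=(x_1,\ldots,x_k)$ of $\mathbb C^d$, define

$$(B_{\mathbf x}H)(a):=\sum_{l=0}^k\frac1{l!}\binom kl^{-1}\sum_{j_1<\dots<j_l}H^{(l)}(a)[x_{j_1}-a,\ldots,x_{j_l}-a]. \tag{4.2}$$

This expression is entire in $a$, linear in $H$ and affine in each $x_j$. We use two facts about it.

First, *if $H$ is a polynomial of degree at most $k$, then $(B_{\mathbf x}H)(a)$ does not depend on $a$.* Indeed, as a function of $\mathbf x$ it is symmetric and multi-affine, and it equals $H(x)$ at $(x,\ldots,x)$. By polarization these properties determine it. (It is the polar form, or blossom, of $H$; see [16].)

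Second, for every $r>0$,

$$\frac1{l!}\big|H^{(l)}(a)[z_1,\ldots,z_l]\big|\le\Big(\frac er\Big)^l\prod_{j=1}^l\|z_j\|\ \sup_{\|z-a\|\le r}|H(z)|. \tag{4.3}$$

This follows from Cauchy's inequality for $H(a+\sum_j\lambda_jz_j)$ on the polydisc $|\lambda_j|\le r/(l\|z_j\|)$, and from $l^l\le e^ll!$.

*Construction.* Put $k_i:=16^i$, and let $I\ge0$ be the least integer with $500k_I\delta\ge D$. Let $n:=k_1+\dots+k_I$, so that $n\le D/\delta$. Divide $y_0,\ldots,y_n$ into consecutive groups $\mathbf y^0=(y_0),\mathbf y^1,\ldots,\mathbf y^I$ of sizes $k_0,\ldots,k_I$. Set

$$F_{-1}:=F,\qquad F_i:=B_{\mathbf y^i}F_{i-1},\qquad U:=F_I(0).$$

Each $y_j$ occurs in only one of these linear operators, so $U$ is affine in it.

If $F$ is affine, all $F_i$ with $i\ge0$ equal the constant $F(y_0)$. Also, (4.2) commutes with translations and dilations. After subtracting $A$, translating and rescaling, we may thus assume that

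$$y_0=0,\qquad\delta=1,\qquad|F(z)|\le\exp(\|z\|/10^5).$$

The points of $\mathbf y^i$ now have norm at most $2k_i$. Writing $r_i:=500k_i$, it suffices to prove that

$$|F_I(a)-F(0)|\le17\quad\text{for }\|a\|\le r_I. \tag{4.4}$$

*Growth of $F_i$.* Let $M_i(\tau):=\sup_{\|z\|\le\tau}|F_i(z)|$. For $\tau\ge r_i$, formulas (4.2) and (4.3) with $r=r_i$ give

$$M_i(\tau)\le M_{i-1}(\tau+r_i)\sum_{l=0}^{k_i}\Big(\frac{2e\tau}{r_i}\Big)^l\le\Big(\frac{7\tau}{r_i}\Big)^{k_i}M_{i-1}(\tau+r_i). \tag{4.5}$$

Iterate this inequality starting from $\tau=9r_{i+1}$. All radii that occur are at most $10r_{i+1}$, and hence

$$M_i(9r_{i+1})\le\exp\Big\{k_{i+1}\Big(\frac1{20}+\sum_{j=1}^\infty\frac{\log(70\cdot16^j)}{16^j}\Big)\Big\}\le2^{k_{i+1}}. \tag{4.6}$$

Here the number in round brackets is less than $0.54$.

*Oscillation of $F_i$.* Let

$$u_i:=\sup_{\|z\|\le r_i}|F_i(z)-F_{i-1}(0)|.$$

By (4.5), $u_0\le7e^{0.01}+1<8.1$.

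Fix $i<I$ and $a$ with $\|a\|\le r_{i+1}$. Write $k=k_{i+1}$ and $B=B_{\mathbf y^{i+1}}$, and let $Q$ be the Taylor polynomial of $F_i$ at $a$ of degree $k$. If $\|z\|\le r_i$ and $|\lambda|\le4$, then $\|a+\lambda(z-a)\|\le9r_{i+1}$. Cauchy's inequality in $\lambda$ and (4.6) yield

$$|F_i(z)-Q(z)|\le2^k\sum_{l>k}4^{-l}\le2^{-k},\qquad\|z\|\le r_i. \tag{4.7}$$

In particular, $|Q(z)-F_i(0)|\le2u_i+2^{-k}$ on this ball.

Formula (4.2) involves only derivatives at $a$ of order at most $k$. By the first fact above,

$$F_{i+1}(a)=(BQ)(a)=(BQ)(0).$$

Apply (4.3) to $Q-F_i(0)$ at the origin, with $r=r_i$. Since $2ek/r_i=32e/500<1/5$, we get

$$|(BQ)(0)-Q(0)|\le(2u_i+2^{-k})\sum_{l\ge1}5^{-l}=\tfrac14(2u_i+2^{-k}).$$

Together with (4.7) at $z=0$, this shows that

$$u_{i+1}\le\tfrac12u_i+2^{1-k_{i+1}}.$$

Therefore $\sum_{i=0}^Iu_i\le2u_0+4\sum_{i\ge1}2^{-k_i}<17$, and (4.4) follows by telescoping. ∎

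For vectors $g_1,\ldots,g_N$ spanning $\mathbb R^d$, put $\Gamma a:=\sum_ja_jg_j$ and

$$\|z\|:=\min\Big\{\sum_{j=1}^N|a_j|:\ a\in\mathbb C^N,\ \Gamma a=z\Big\},\qquad z\in\mathbb C^d. \tag{4.8}$$

For real $z$ the minimum is attained at a real $a$.

**Lemma 2.** *Let $q\in\{1,2\}$ and $G:\mathbb R^d\to\mathbb R$. Suppose that for each $y\in\mathbb R^d$ there is an affine function $A_y$ such that, in the norm (4.8),*

$$|(G-A_y)(y+z)|\le\Lambda\|z\|^q,\qquad z\in\mathbb R^d. \tag{4.9}$$

*Let $h:S\to\mathbb R^d$ be bounded and Borel, and let $\delta>0$. Then there are $n$ and a bounded Borel function $W$ on $S^{n+1}$, not depending on $\{\mu_t\}$, such that*

$$|EW(\xi_t,\ldots,\xi_{t-n})-G(Eh(\xi_t))|\le C\Lambda(N\delta)^q$$

*whenever $t>n$ and $\|Eh(\xi_{t-j})-Eh(\xi_t)\|\le j\delta$ for $1\le j\le n$. The constant $C$ is absolute.*

*Proof.* We smooth $G$ with a kernel of Jackson type. Fix a smooth, real, even function $\phi$ supported in $[-1/4,1/4]$, with $\int\phi^2=1$. Put

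$$\kappa(z):=\frac1{2\pi}\Big(\int\phi(x)e^{izx}\,dx\Big)^2.$$

This entire function decreases rapidly in horizontal strips, and on $\mathbb R$ it is an even probability density. For $a\in\mathbb C$, Plancherel's identity gives

$$\begin{aligned}\int_{\mathbb R}|\kappa(u-a)|\,du&=\int|\phi(x)e^{-iax}|^2dx\le e^{|a|},\\ \int_{\mathbb R}u^2|\kappa(u-a)|\,du&=\int|(\phi(x)e^{-iax})'|^2dx\le C(1+|a|)^2e^{|a|/2}.\end{aligned} \tag{4.10}$$

Thus $\int|u|^q|\kappa(u-a)|\,du\le Ce^{|a|}$ for $q=1,2$.

Let $\varepsilon:=10^5\delta$, and consider the entire function

$$\widetilde F(a):=\int_{\mathbb R^N}G(\varepsilon\Gamma u)\prod_{j=1}^N\kappa(u_j-a_j)\,du,\qquad a\in\mathbb C^N.$$

It is invariant under shifts by real vectors of $\ker\Gamma$. Being holomorphic, it is invariant under their complex span, which is all of $\ker\Gamma$. So $\widetilde F(a)=F(\varepsilon\Gamma a)$ for an entire function $F$ on $\mathbb C^d$. Because $\kappa$ is an even density, the map $G\mapsto F$ preserves affine functions.

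Let $y\in\mathbb R^d$ and $z=\varepsilon\Gamma a$, where $\sum_j|a_j|=\|z\|/\varepsilon$. A real shift of $u$, followed by (4.9) and (4.10), gives

$$|(F-A_y)(y+z)|\le\Lambda\varepsilon^q\int\Big(\sum_j|u_j|\Big)^q\prod_j|\kappa(u_j-a_j)|\,du\le C\Lambda(N\varepsilon)^qe^{\|z\|/\varepsilon}.$$

The constant does not depend on $N$, since $(\sum_j|u_j|)^q\le N^{q-1}\sum_j|u_j|^q$ and the first bound in (4.10) has constant 1.

Thus (4.1) holds at every real point with $M=C\Lambda(N\varepsilon)^q$. Taking $z=0$ also gives $|F(y)-G(y)|\le M$. Choose $U$ by Lemma 1, with $D\ge\sup_x\|h(x)\|$, and set

$$W(x_0,\ldots,x_n):=\operatorname{Re}U(h(x_0),\ldots,h(x_n)).$$

By independence and multi-affinity,

$$EW(\xi_t,\ldots,\xi_{t-n})=\operatorname{Re}U(Eh(\xi_t),\ldots,Eh(\xi_{t-n})).$$

This number is within $18M$ of $G(Eh(\xi_t))$. ∎

Next we average over time and remove the dependence on $\delta$ by a form of Lepski's method [10].

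**Lemma 3.** *Let $\rho$ be a semimetric bounded by $D>0$, and let $b$ be nondecreasing with $b(0+)=b(0)=0$. Suppose that for each $\delta\in(0,2D]$ there are $n=n(\delta)$ and a bounded Borel function $W_\delta$ such that*

$$|EW_\delta(\xi_t,\ldots,\xi_{t-n})-R_t^*|\le b(\delta) \tag{4.11}$$

*whenever $t>n$ and $\rho(\mu_{k-1},\mu_k)\le\delta$ for $t-n<k\le t$. Then there is a bounded estimator such that, for every sequence, $\limsup_t|T_t-\overline R_t|\le2b(2v)$ a.s., where $v$ is the speed in $\rho$.*

*Proof.* For $j\ge0$ put $\delta_j:=2^{1-j}D$, $n_j:=n(\delta_j)$ and

$$T_{t,j}:=\frac1t\sum_{n_j<k\le t}W_{\delta_j}(\xi_k,\ldots,\xi_{k-n_j}).$$

The summands are bounded, and they are independent within each residue class modulo $n_j+1$. By Hoeffding's inequality and the Borel–Cantelli lemma, $T_{t,j}-ET_{t,j}=o(t^{-1/4})$ a.s.

Let $I_{t,j}$ be the closed interval with centre $T_{t,j}$ and radius $b(\delta_j)+t^{-1/4}$. If $\delta_j>v$, then (4.11) gives $|ET_{t,j}-\overline R_t|\le b(\delta_j)+O(1/t)$. So, almost surely, $\overline R_t\in I_{t,j}$ for all large $t$.

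Take the largest $J\le t$ for which $I_{t,0}\cap\dots\cap I_{t,J}$ is nonempty, and let $T_t$ be the midpoint of this intersection. If $\delta_j>v$, then eventually $J\ge j$, and both $T_t$ and $\overline R_t$ lie in $I_{t,j}$. Hence $\limsup_t|T_t-\overline R_t|\le2b(\delta_j)$.

For $v>0$ choose $j$ with $v<\delta_j\le2v$. For $v=0$ let $j\to\infty$. Finally, truncating $T_t$ to $[\inf R,\sup R]$ does not increase the error. ∎

All our lower bounds use the usual comparison of two priors. Given a random sequence $\{\mu_t\}$, the observations are drawn conditionally independently from its terms.

**Lemma 4.** *Suppose that two random sequences $\{\mu_t^+\}$ and $\{\mu_t^-\}$ give the same unconditional law of $(\xi_1,\xi_2,\ldots)$, and that $\overline R_t$ converges a.s. to constants $a_+$ and $a_-$, respectively. Then for every estimator, one of the two sequences has, with positive probability, a realization for which*

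$$\limsup_tE|T_t-\overline R_t|\ge|a_+-a_-|/2.$$

*Proof.* By truncation we may assume that $T_t$ is bounded. Its unconditional law is the same in both cases, so

$$E_+|T_t-a_+|+E_-|T_t-a_-|\ge|a_+-a_-|.$$

Thus $\limsup_tE_\pm|T_t-\overline R_t|\ge|a_+-a_-|/2$ for one of the signs. Condition on the sequence of measures and apply Fatou's lemma for upper limits. ∎

*Proof of part (b).* Choose $\mu,\nu$ with $\rho_{\mathcal F}(\mu,\nu)\le\delta$ for which the difference in (2.2) is at least $2\omega(\delta)/3$. Let $\mu_t^+\equiv(\mu+\nu)/2$. Let the $\mu_t^-$ be independent, each equal to $\mu$ or $\nu$ with probability $1/2$. In both cases the observations are unconditionally i.i.d. with law $(\mu+\nu)/2$, and Lemma 4 gives (2.4).

*Proof of part (a).* Let $1,h_1,\ldots,h_d$ be a basis of the span of $\mathcal F\cup\{1\}$; the case $d=0$ is trivial. Put $h=(h_1,\ldots,h_d)$ and $y(\mu):=\int h\,d\mu$.

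The coordinates of the functions of $\mathcal F$ in this basis are bounded. Hence $R(\mu)=\Phi(y(\mu))$ for a concave Lipschitz function $\Phi$ on $\mathbb R^d$. By equivalence of norms,

$$c|y(\mu)-y(\nu)|\le\rho_{\mathcal F}(\mu,\nu)\le C|y(\mu)-y(\nu)|. \tag{4.12}$$

The closure $K$ of the set of all $y(\mu)$ is compact and convex. It lies in no hyperplane, because $1,h_1,\ldots,h_d$ are linearly independent. After adding a constant vector to $h$, we may assume that $K$ contains a ball centred at 0.

Define

$$\Omega(\tau):=\sup\{2\Phi(x)-\Phi(x+u)-\Phi(x-u):\ x\pm u\in K,\ |u|\le\tau\}.$$

A second difference with step $ku$, $k\in\mathbb N$, is a sum of $k^2$ second differences with step $u$ on the same segment. So $\Omega(k\tau)\le k^2\Omega(\tau)$. By (4.12) and continuity, $\Omega(\tau)\le2\omega(C\tau)$. Consequently, for each fixed $\lambda>0$,

$$\Omega(\lambda\delta)\le C_\lambda\,\omega(\delta),\qquad\delta\ge0. \tag{4.13}$$

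We now smooth $\Phi$, as in the comparison of moduli of smoothness with $K$-functionals [6]. Let $\chi$ be a smooth even probability density supported in the above ball. For $0<\tau\le1/4$ put

$$\Phi_\tau(y):=\int\Phi((1-\tau)y+\tau u)\chi(u)\,du,\qquad G_0:=2\Phi_\tau-\Phi_{2\tau}.$$

For $y\in K$, the difference $G_0(y)-\Phi(y)$ is an average of second differences at the points $y$, $y+\tau(u-y)$, $y+2\tau(u-y)$ of $K$. Therefore

$$|G_0-\Phi|\le C\Omega(\tau)\quad\text{on }K. \tag{4.14}$$

Moreover,

$$\partial_i\partial_j\Phi_\tau(y)=\Big(\frac{1-\tau}\tau\Big)^2\int\Phi((1-\tau)y+\tau u)\,\partial_i\partial_j\chi(u)\,du.$$

The function $\partial_i\partial_j\chi$ is even and has integral zero. With $x=(1-\tau)y$, we can thus replace the first factor of the integrand by

$$\tfrac12[\Phi(x+\tau u)+\Phi(x-\tau u)-2\Phi(x)],$$

where $x\pm\tau u\in K$. The same applies to $\Phi_{2\tau}$. So the second derivatives of $G_0$ are bounded on $K$ by $C\tau^{-2}\Omega(\tau)$.

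By Whitney's theorem, a smooth function whose gradient is $\Lambda$-Lipschitz on the convex body $K$ agrees on $K$ with a function whose gradient is $C\Lambda$-Lipschitz on $\mathbb R^d$. (Apply [18, Ch. VI, Theorem 4] after subtracting the tangent affine function at 0.) Let $G$ be such an extension of $G_0|_K$. With $g_1,\ldots,g_d$ the standard basis, $G$ satisfies (4.9) for $q=2$ and $\Lambda=C\tau^{-2}\Omega(\tau)$.

Let $D$ bound $\rho_{\mathcal F}$. For $\delta\le2D$ take $\tau=\delta/(8D)$, and apply Lemma 2 with $C\delta$ in place of $\delta$. In view of (4.12) and (4.14), we obtain (4.11) with $b(\delta)=C\Omega(\delta/(8D))$. Lemma 3 and (4.13) give (2.3). ∎

### 4.2. The proof of Proposition 1

We start from the priors used in [3, 9] and correct them so that the laws of the observations coincide exactly. Put

$$L:=2\lceil p\log_2(16/\delta)\rceil,\qquad w:=\lfloor(L/(e\delta^2))^{1/3}\rfloor,\qquad r:=w\delta/2.$$

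For small $\delta$ we have $w\ge1$, $r\le1$, $r\asymp(L\delta)^{1/3}$ and $2ewr^2\le L/2$.

By Bernstein's theorem on the approximation of $|\theta|$ and duality (see [3, Lemma 1]), there are probability measures $\pi_\pm$ on $[-1,1]$ with equal moments up to order $L$ and

$$\int|\theta|\,d\pi_+-\int|\theta|\,d\pi_-\ge c/L.$$

A *regular block* consists of the $2w$ measures $\nu_{(r\theta(1-|j/w-1|),\,0)}$, $1\le j\le2w$. Let $P_\pm$ be the law on $S^{2w}$ of the observations in such a block when $\theta$ has law $\pi_\pm$.

Expand the densities of $P_\pm$ with respect to the uniform law in products of coordinates. The terms of degree at most $L$ coincide. Let $\eta$ be the total mass of $(P_+-P_-)_+$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\eta^2\le\sum_{l>L}\binom{2w}lr^{2l}\le\sum_{l>L}\Big(\frac{2ewr^2}l\Big)^l\le2^{-L}.$$

Thus $\eta\le(\delta/16)^p$.

Build $\{\mu_t^\pm\}$ from independent blocks. With probability $1/(1+\eta)$ a block is regular, with $\theta$ drawn from $\pi_\pm$. Otherwise draw $(x_1,\ldots,x_{2w})$ from $(P_\mp-P_\pm)_+/\eta$, and let the block consist of the point masses at $x_1,\ldots,x_{2w}$. For both signs the observations in a block have the law $\max\{P_+,P_-\}/(1+\eta)$.

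Steps within and between regular blocks have size at most $r/w=\delta/2$. The other steps have size at most 4 and, almost surely, frequency at most $2\eta$. So the upper limit of the mean $p$th power of the steps is at most $(\delta/2)^p+2\eta4^p\le\delta^p$.

Finally, almost surely,

$$\overline R_t\to-\frac1{1+\eta}\Big(\frac r2\int|\theta|\,d\pi_\pm+2\eta\Big).$$

The two limits differ by at least $cr/L$, and Lemma 4 completes the proof. ∎

### 4.3. The proof of Theorem 2

*Proof of part (a).* Using a fixed cutoff, extend each $f\in\mathcal F$ to a function that is $2\pi$-periodic in each variable and has $\|f\|_s\le C$.

Let $\chi$ be smooth and even, equal to 1 on the unit ball and to 0 outside the ball of radius 2. Let $V_j$ be the Fourier multiplier with symbol $\chi(2^{-j}\cdot)$, and put $V_{-1}:=0$. We use the following classical estimates for periodic functions (see [17, Ch. 3]):

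$$\|V_jf\|_s\le C\|f\|_s,\qquad\|f-V_jf\|_\infty\le C2^{-js}\|f\|_s, \tag{4.15}$$

and, for smooth $f$,

$$\|f\|_s\asymp\begin{cases}\max_{|\gamma|\le s}\|\partial^\gamma f\|_\infty,&s\in\mathbb N,\\ \sup_{j\ge0}2^{js}\|(V_j-V_{j-1})f\|_\infty,&s\notin\mathbb N.\end{cases} \tag{4.16}$$

Fix $J\ge0$, and let $\mathcal P$ be the space of real trigonometric polynomials with frequencies of length at most $2^{J+1}$. On $\mathcal P$ only the terms with $j\le J+1$ occur in (4.16).

By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree at most $k$ is at most twice its maximum modulus on a fixed grid of $Ck^m$ points. Apply this to each term of (4.16). We obtain $N\le C2^{Jm}$ linear functionals $g_1,\ldots,g_N$ on $\mathcal P$ such that

$$\max_i|g_i(\varphi)|\asymp\|\varphi\|_s,\qquad\varphi\in\mathcal P,$$

with constants independent of $J$. These functionals span $\mathcal P^*$, which we identify with $\mathbb R^d$. On this space the norm (4.8) is dual to $\max_i|g_i(\cdot)|$.

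Let $h(x)\in\mathcal P^*$ be evaluation at $x$, and put $y(\mu):=\int h\,d\mu$. By duality,

$$\|y(\mu)-y(\nu)\|\le C\zeta_s(\mu,\nu).$$

Define $G(y):=\inf_{f\in\mathcal F}y(V_Jf)$ for $y\in\mathcal P^*$. By (4.15), $G$ is $C$-Lipschitz and $|G(y(\mu))-R(\mu)|\le C2^{-Js}$.

Lemma 2, with $q=1$ and $A_y\equiv G(y)$, now gives a statistic whose bias in (4.11) is at most

$$C(2^{Jm}\delta+2^{-Js}).$$

Since $\zeta_s\le2$, only $\delta\le4$ is needed. Choosing $2^J\asymp\delta^{-1/(s+m)}$ gives $b(\delta)=C\delta^{s/(s+m)}$, and Lemma 3 yields (3.1).

*Proof of part (b).* Let $w\ge1$ be an integer to be chosen below. Put $N:=100w$ and $n:=\lceil s\rceil$.

Choose $\ell\asymp N^{-1/m}$ and $x_1,\ldots,x_{2N}$ so that all the points

$$x_{ij}:=x_i+(j\ell,0,\ldots,0),\qquad 1\le i\le2N,\quad0\le j\le n,$$

are distinct elements of $S\cap\ell\mathbb Z^m$. Let $\sigma_i$ be the signed measure with masses $2^{-n}(-1)^j\binom nj$ at the points $x_{ij}$. It has total mass 0, and $|\sigma_i|$ is a probability measure. Since $\int f\,d\sigma_i$ is a normalized $n$th difference, $|\int f\,d\sigma_i|\le\ell^s$ for $f\in\mathcal H_s$.

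Let $\varphi_i$ be the sum of copies of a fixed smooth bump, scaled to radius $\ell/3$, centred at the $x_{ij}$ and of heights $(-1)^j$. For $\alpha,z\in[-1,1]^{2N}$ define

$$f_\alpha:=-a\sum_i\alpha_i\varphi_i,\qquad\lambda_z:=\frac1{2N}\sum_i(|\sigma_i|+z_i\sigma_i).$$

Here $a=c\ell^s$, with $c$ so small that every $f_\alpha$ belongs to $\mathcal H_s$. Each $\lambda_z$ is a probability measure, and

$$\int f_\alpha\,d\lambda_z=-\frac a{2N}\langle\alpha,z\rangle,\qquad\zeta_s(\lambda_z,\lambda_{z'})\le\ell^s|z-z'|_\infty. \tag{4.17}$$

Let $\mathcal U\subset\{-1,1\}^N$ be a maximal set whose distinct elements have inner products at most $N/2$. By Hoeffding's inequality each element excludes at most a fraction $e^{-N/8}$ of the cube. So $|\mathcal U|\ge e^{N/8}$ (the Gilbert–Varshamov bound).

On the other hand, the polynomials of degree at most $2w$ on the cube form a space of dimension

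$$\sum_{j\le2w}\binom Nj\le(50e)^{N/50}<e^{N/8}.$$

Hence some nonzero signed measure on $\mathcal U$ annihilates all of them. Its positive and negative parts, after normalization, are probability measures $\pi_\pm$ with disjoint supports $\mathcal U_\pm$ and equal moments up to degree $2w$.

Put

$$\mathcal C:=\mathcal U_+\cup\tfrac12\mathcal U_-,\qquad\mathcal F:=\{f_\alpha:\alpha\in\mathcal C\times\mathcal C\}.$$

Then

$$\max_{\gamma\in\mathcal C}\langle\gamma,u\rangle=\begin{cases}N,&u\in\mathcal U_+,\\N/2,&u\in\mathcal U_-.\end{cases} \tag{4.18}$$

Let $u_0,u_1,\ldots$ be independent with law $\pi_\pm$. With $\psi_j(t):=(1-|t/w-j|)_+$, set

$$z_t:=\Big(\sum_{j\text{ even}}\psi_j(t)u_j,\ \sum_{j\text{ odd}}\psi_j(t)u_j\Big),\qquad\mu_t^\pm:=\lambda_{z_t}.$$

Each of the two sums has at most one nonzero term, and $\sum_j\psi_j(t)=1$. By (4.17) and (4.18), for every $t$,

$$R(\mu_t^+)=-a/2,\qquad R(\mu_t^-)=-a/4.$$

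Also $|z_{t+1}-z_t|_\infty\le1/w$, so the speed is at most $\ell^s/w\le Cw^{-(s+m)/m}$. We can choose $w\asymp\delta^{-m/(s+m)}$ so that this does not exceed $\delta$. Then $a\asymp\delta^{s/(s+m)}$.

Given the $u_j$, the probability of a finite string of observations is a product of affine functions of the $z_t$. Each $u_j$ enters fewer than $2w$ factors, so this probability is a polynomial of degree less than $2w$ in $u_j$. Its expectation is therefore unchanged when the laws of the $u_j$ are switched from $\pi_+$ to $\pi_-$ one at a time.

Thus the two unconditional laws of the observations coincide. Lemma 4 gives the lower bound $a/8$, which proves (3.2). ∎

## References

[1] R. D. Barve and P. M. Long, *On the complexity of learning from drifting distributions*, Inform. and Comput. 138 (1997), 170–193.

[2] O. Besbes, Y. Gur and A. Zeevi, *Non-stationary stochastic optimization*, Oper. Res. 63 (2015), 1227–1244.

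[3] T. T. Cai and M. G. Low, *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Ann. Statist. 39 (2011), 1012–1041.

[4] E. Gordienko, J. Ruiz de Chávez and E. Zaitseva, *On convergence of the empirical mean method for non-identically distributed random vectors*, Appl. Math. (Warsaw) 41 (2014), 1–12.

[5] Y. Han, J. Jiao and R. Mukherjee, *On estimation of $L_r$-norms in Gaussian white noise models*, Probab. Theory Related Fields 177 (2020), 1243–1294.

[6] H. Johnen and K. Scherer, *On the equivalence of the $K$-functional and moduli of continuity and some applications*, in: Lecture Notes in Math. 571, Springer, Berlin, 1977, 119–140.

[7] B. R. Kloeckner, *Empirical measures: regularity is a counter-curse to dimensionality*, ESAIM Probab. Statist. 24 (2020), 408–434.

[8] V. Koltchinskii and M. Li, *Functional estimation in high-dimensional and infinite-dimensional models*, arXiv:2310.16129.

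[9] O. Lepski, A. Nemirovski and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields 113 (1999), 221–253.

[10] O. V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. 35 (1990), 454–466.

[11] J. Li, Y. Rabani, L. J. Schulman and C. Swamy, *Learning arbitrary statistical mixtures of discrete distributions*, in: Proc. STOC 2015; arXiv:1504.02526.

[12] P. M. Long, *The complexity of learning according to two models of a drifting environment*, Machine Learning 37 (1999), 337–354.

[13] A. Mazzetto and E. Upfal, *An adaptive algorithm for learning with unknown distribution drift*, in: Proc. NeurIPS 2023; arXiv:2305.02252.

[14] A. Mazzetto and E. Upfal, *Nonparametric density estimation under distribution drift*, in: Proc. ICML 2023; arXiv:2302.02460.

[15] M. Mohri and A. Muñoz Medina, *New analysis and algorithm for learning with drifting distributions*, in: Proc. ALT 2012; arXiv:1205.4343.

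[16] L. Ramshaw, *Blossoms are polar forms*, Comput. Aided Geom. Design 6 (1989), 323–358.

[17] H.-J. Schmeisser and H. Triebel, *Topics in Fourier Analysis and Function Spaces*, Wiley, Chichester, 1987.

[18] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press, Princeton, 1970.

[19] K. Tian, W. Kong and G. Valiant, *Learning populations of parameters*, in: Proc. NIPS 2017; arXiv:1709.02707.

[20] L. Wang, L. D. Brown, T. T. Cai and M. Levine, *Effect of mean on variance function estimation in nonparametric regression*, Ann. Statist. 36 (2008), 646–664.
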